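\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RS}{\mathrm{R^S}}
\newcommand{\ind}[1]{[\![#1]\!]}

\title{A short proof of the optimal strategy for reject option models\\
with out-of-distribution data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier exposed to out-of-distribution (OOD) data has to decide which
inputs to reject. The main theorem of Franc, Pr\r{u}\v{s}a and Paplh\'am
states that, in three reject option models, the optimal decision thresholds a
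score $r+\mu g$, where $r$ is the conditional risk and $g$ is the likelihood
ratio of OOD and in-distribution inputs. We give a proof in two steps: the
multiplier $\mu$ is a supremum, and the threshold is a quantile. The proof
applies to arbitrary input spaces and to every optimal solution. It uses no
discretization, separation theorem, duality theorem or constraint
qualification. We also show that the original statement needs one correction:
in boundary cases one must allow $\mu=\infty$, meaning the score $g$. Our proof
returns a finite multiplier whenever one exists, so it gives the original
statement in every instance in which that statement is true.
\end{abstract}

\section{Introduction}

A deployed classifier has two reasons to abstain. An input may come from the
training distribution, the in-distribution (ID), and be too ambiguous to label,
or it may be out-of-distribution (OOD). When only the first reason is present,
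it is optimal to threshold the conditional risk~\cite{Chow,FPV}. Franc,
Pr\r{u}\v{s}a and Paplh\'am~\cite{FPP} introduced three models that account for
both reasons, and found that all three lead to thresholding a linear
combination of the conditional risk and the OOD/ID likelihood ratio. For their
cost-based model this is a pointwise minimization. The difficulty lies in the
other two models, which have two constraints each. There, the proof
in~\cite{FPP} excludes certain pairs and triples of inputs, examines four types
of planar configurations, and passes from countable to general input spaces by
a limit of grid discretizations.

Scores of the same form solve related problems with a single
constraint~\cite{NMJK,SCOD}, and a general framework for constrained binary
decisions is developed in~\cite{PF}. The shortest earlier route known to us is
the generalized Neyman--Pearson lemma~\cite{DW}. Its textbook
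version~\cite[Theorem~3.6.1]{LR} obtains the multipliers from a supporting
hyperplane. That version, like its multiclass extension~\cite{CS}, requires the
constraint values to be an interior point of the attainable set. Recently,
\cite{PWHF} derived an analogous rule for risk and regret from the
Karush--Kuhn--Tucker conditions, assuming continuously distributed scores.

This paper shows that the theorem needs neither these tools nor these
assumptions. Our contributions are the following. (i)~We prove the theorem for
both constrained models by one elementary argument, contained entirely in
Appendix~\ref{app:main}. (ii)~We show by an example that the real multiplier
asserted in~\cite{FPP} need not exist. (iii)~We show that our multiplier is
finite whenever any real multiplier works, in particular for strictly feasible
problems and for finite input spaces.

\section{Optimal strategies in the OOD setup}
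\label{sec:models}

We use the setting of~\cite{FPP}. The input space $\X$ carries a reference
measure $dx$, and all functions on it are assumed measurable. The label set
$\Y$ is finite. ID samples have a density $p_I(x,y)$ with marginal $p_I(x)$,
OOD samples have a density $p_O(x)$, and $\pi\in[0,1)$ is the OOD prior. The
symbols $\E$ and $\PP$, and the term ``almost surely'' (a.s.), refer to
$x\sim p_I$. We write $\ind{\cdot}$ for the indicator of a condition.

Fix a loss $\ell\colon\Y\times\Y\to\R_+$ with maximum $\ell_{\max}$. For a
classifier $h\colon\X\to\Y$, the conditional risk and the likelihood ratio on
$\X^+=\{x\mid p_I(x)>0\}$ are
\[
  r(x)=\sum_{y\in\Y}p_I(y\mid x)\,\ell(y,h(x)),
  \qquad g(x)=\frac{p_O(x)}{p_I(x)}.
\]
Both are integrable, since $0\le r\le\ell_{\max}$ and $\E[g]\le1$. A
\emph{selective function} $c\colon\X\to[0,1]$ gives the probability of
accepting each input. Its true positive rate (TPR, or recall), false positive
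rate (FPR) and selective risk are
\[
  \phi(c)=\E[c],\qquad \rho(c)=\int_\X p_O(x)\,c(x)\,dx,\qquad
  \RS(h,c)=\frac{\E[rc]}{\phi(c)},
\]
where the last requires $\phi(c)>0$. If $c$ vanishes outside $\X^+$, then
$\rho(c)=\E[gc]$.

On $\X^+$ define the scores $s_\mu=r+\mu g$ for $\mu\in\R$, and $s_\infty=g$;
the latter convention appears in~\cite[Sec.~3.1]{FPP}. Outside $\X^+$, where
$r$ is undefined and~\cite{FPP} sets $g=\infty$, every score is $+\infty$. The
selective functions of interest are
\begin{equation}
\label{eq:form}
  c^*(x)=\begin{cases}
    0       & \text{if } s_\mu(x)>\lambda,\\
    \tau(x) & \text{if } s_\mu(x)=\lambda,\\
    1       & \text{if } s_\mu(x)<\lambda,
  \end{cases}
  \qquad\text{with }\lambda\in\R,\quad \tau\colon\X\to[0,1].
\end{equation}

\subsection{Cost-based model}

We recall the easy case, argued as in~\cite[Theorem~1]{FPP}. Rejecting an ID
sample costs $\varepsilon_1$, accepting an OOD sample costs $\varepsilon_2$,
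and rejecting an OOD sample costs $\varepsilon_3<\varepsilon_2$. Nothing is
gained by accepting inputs outside $\X^+$. If $c$ vanishes there, the expected
cost is
\[
  (1-\pi)\varepsilon_1+\pi\varepsilon_3
  +(1-\pi)\,\E[(r+\mu g-\varepsilon_1)\,c],
  \qquad \mu=(\varepsilon_2-\varepsilon_3)\frac{\pi}{1-\pi}.
\]
Let $h_B$ be the Bayes classifier, which minimizes $r(x)$ at each $x$. The
integrand is minimized pointwise by $h_B$ together with~\eqref{eq:form}, for
$\lambda=\varepsilon_1$ and any $\tau$.

\subsection{Bounded TPR-FPR and bounded Precision-Recall models}

Both models minimize $\RS$ subject to $\phi(c)\ge\phi_{\min}$ and one more
constraint, which is, respectively,
\[
  \rho(c)\le\rho_{\max}\qquad\text{or}\qquad
  \frac{(1-\pi)\,\phi(c)}{(1-\pi)\,\phi(c)+\pi\rho(c)}\ge\kappa_{\min}.
\]
Each of these can be written as $\rho(c)\le a+b\,\phi(c)$. For the first, take
$(a,b)=(\rho_{\max},0)$. For the second, take $a=0$ and
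$b=(1-\pi)(1-\kappa_{\min})/(\pi\kappa_{\min})$; if $\pi\kappa_{\min}=0$, the
constraint is vacuous and we take $(a,b)=(2,0)$.

The constraints do not involve $h$, and replacing $h$ by $h_B$ cannot increase
$\E[rc]$. Hence $h_B$ is optimal in both
models~\cite[Theorems~2 and~4]{FPP}. It remains to find the selective function,
which we do for an arbitrary classifier.

\begin{problem}[Bounded models for a fixed classifier]
\label{prob}
Given $h\colon\X\to\Y$, solve
\[
  \min_{c\colon\X\to[0,1],\ \phi(c)>0}\RS(h,c)
  \qquad\text{s.t.}\qquad
  \phi(c)\ge\phi_{\min}\quad\text{and}\quad\rho(c)\le a+b\,\phi(c).
\]
\end{problem}

\begin{theorem}
\label{thm:main}
Let $c$ be any optimal solution of Problem~\ref{prob}. There are
$\mu\in[0,\infty]$ and $\lambda\in[0,\infty)$ such that
\begin{equation}
\label{eq:as}
  c=1\ \text{ a.s.\ on }\{s_\mu<\lambda\},\qquad
  c=0\ \text{ a.s.\ on }\{s_\mu>\lambda\}.
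\end{equation}
Moreover, the selective function~\eqref{eq:form} with these $\mu,\lambda$ and
with $\tau=c$ is optimal.
\end{theorem}

The last assertion corresponds to Theorems~3 and~5 of~\cite{FPP},
and~\eqref{eq:as} to the stronger Theorem~6 in its appendix. As in those
theorems, $\tau$ is given implicitly. The models of~\cite{FPP} assume that a
minimizer exists. Appendix~\ref{app:exist} shows that this is automatic for
feasible problems with $\phi_{\min}>0$.

The proof compares $c$ only with selective functions of the same TPR. Among
these, the objective is linear and a single constraint is left. The multiplier
$\mu$ is the best rate at which additional FPR can be traded for lower risk,
and $\lambda$ is the $\phi(c)$-quantile of the resulting score.

\paragraph{Relation to the original proof}
Perturbations that preserve the TPR are already used in~\cite{FPP}, where they
act on two or three inputs or grid cells. We let them act on the whole
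function. They can then be added to one another, and one such addition replaces
the planar configurations and the discretization. We also avoid Lemma~1
of~\cite{FPP}, through which the Precision-Recall model is handled there. That
lemma asserts that an optimum of positive risk has $\phi(c)=\phi_{\min}$, which
fails, for example, when $r$ is a positive constant and every feasible $c$ is
optimal.

\paragraph{Relation to the Neyman--Pearson lemma}
Both devices in our proof are classical. Choosing a slope as a supremum is the
one-dimensional extension step in the proof of the Hahn--Banach
theorem~\cite[Theorem~3.2]{Rudin}, which goes back to Helly. The comparison
with a threshold rule of equal size is due to Neyman and Pearson~\cite{NP}. We
carry out both in full; our point is that they suffice here. The generalized
lemma~\cite{DW,LR} instead finds both multipliers at once, from a hyperplane
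supporting the set of triples $(\phi(c),\rho(c),\E[rc])$ in $\R^3$. This needs
the supporting hyperplane theorem, and then a further argument that the
coefficient of the risk is nonzero. In our proof the multiplier has an explicit
formula, which also settles when a real multiplier exists.

\subsection{Finiteness of the multiplier}

Theorems~3, 5 and~6 of~\cite{FPP} are stated with $\mu\in\R$. The following
example shows that all three fail in that form.

\begin{example}
\label{ex}
Let $\X=[0,1]^2$, $p_I(x)=1$ and $p_O(x)=2x_1$. Let $\Y=\{1,2\}$ and
$p_I(2\mid x)=x_2/2$, with the 0/1 loss and the Bayes classifier $h\equiv1$.
Then $r=x_2/2$ and $g=2x_1$. Take $\phi_{\min}=1/2$, and either
$\rho_{\max}=1/4$ or $(\pi,\kappa_{\min})=(1/2,2/3)$; the latter means
$\rho\le\phi/2$. In both models, a feasible $c$ satisfies
\[
  \E[(2x_1-1)\,c]=\rho(c)-\phi(c)\le-1/4.
\]
The minimum of the left side over all selective functions is $-1/4$, attained
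only by $c=\ind{x_1<1/2}$ up to null sets. This function is feasible, so it is
the unique optimum. If it satisfied~\eqref{eq:as} with a real $\mu$, the
continuous score $s_\mu$ would be at most $\lambda$ on the left half of the
square and at least $\lambda$ on the right half. On the common edge we would
have $x_2/2+\mu=\lambda$ for all $x_2\in[0,1]$, which is impossible.
\end{example}

The next theorem shows that our proof uses $\mu=\infty$ only when it has to.

\begin{theorem}
\label{thm:finite}
Let $c$ be optimal for Problem~\ref{prob}, and let $\mu$ be the
multiplier~\eqref{eq:mu} constructed in the proof of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $c$ satisfies~\eqref{eq:as} with some real $\mu',\lambda'$ in
place of $\mu,\lambda$, then $\mu\le\max\{0,\mu'\}<\infty$.
\item[(b)] If some feasible $\bar c$ has slack
$\delta=a+b\,\phi(\bar c)-\rho(\bar c)>0$, then $\mu\le\ell_{\max}/\delta$.
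\item[(c)] If $\X$ is finite, then $\mu<\infty$.
\end{enumerate}
\end{theorem}

\subsection{Summary}

In all three models, the Bayes classifier with a selective function of the
form~\eqref{eq:form} is optimal. By Theorem~\ref{thm:finite}(a), admitting
$\mu=\infty$ loses no valid case of the statement in~\cite{FPP}. By parts~(b)
and~(c), this value can occur only if $\X$ is infinite and the required FPR or
precision is exactly the best attainable at the required TPR.

\section{Conclusions}

The optimal strategy of the OOD reject option models follows from one supremum
and one quantile. Holding the TPR at its value at the optimum lets the same
argument cover both bounded models, with no distinction between discrete and
continuous inputs. The argument also identifies the boundary cases in which the
score must be the likelihood ratio alone.

\begin{thebibliography}{99}
\small
\bibitem{CS} M.-A. Charusaie and S. Samadi. A unifying post-processing
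framework for multi-objective learn-to-defer problems. In \emph{NeurIPS}, 2024.
arXiv:2407.12710.

\bibitem{Chow} C. K. Chow. On optimum recognition error and reject tradeoff.
\emph{IEEE Trans. Inform. Theory}, 16(1):41--46, 1970.

\bibitem{DW} G. B. Dantzig and A. Wald. On the fundamental lemma of Neyman and
Pearson. \emph{Ann. Math. Statist.}, 22(1):87--93, 1951.

\bibitem{SCOD} V. Franc, J. Paplh\'am, and D. Pr\r{u}\v{s}a. SCOD: From
heuristics to theory. In \emph{ECCV}, 2024. arXiv:2403.16916.

\bibitem{FPP} V. Franc, D. Pr\r{u}\v{s}a, and J. Paplh\'am. Reject option
models comprising out-of-distribution detection. arXiv:2307.05199, 2023.

\bibitem{FPV} V. Franc, D. Pr\r{u}\v{s}a, and V. Vor\'a\v{c}ek. Optimal
strategies for reject option classifiers. \emph{J. Mach. Learn. Res.},
24(11):1--49, 2023.

\bibitem{LR} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical
Hypotheses}. Springer, 3rd edition, 2005.

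\bibitem{NMJK} H. Narasimhan, A. K. Menon, W. Jitkrittum, and S. Kumar. Plugin
estimators for selective classification with out-of-distribution detection. In
\emph{ICLR}, 2024. arXiv:2301.12386.

\bibitem{NP} J. Neyman and E. S. Pearson. On the problem of the most efficient
tests of statistical hypotheses. \emph{Phil. Trans. R. Soc. A}, 231:289--337,
1933.

\bibitem{PWHF} J. Paplh\'am, W. Waegeman, E. H\"ullermeier, and V. Franc.
Evaluating epistemic uncertainty: Beyond OOD detection and active learning.
arXiv:2607.14817, 2026.

\bibitem{PF} D. Pr\r{u}\v{s}a and V. Franc. Constrained binary decision making.
In \emph{NeurIPS}, 2024.

\bibitem{Rudin} W. Rudin. \emph{Functional Analysis}. McGraw-Hill, 2nd edition,
1991.
\end{thebibliography}

\section*{Supplementary material}

The proofs are arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:main} proves the main result, Theorem~\ref{thm:main}.
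It does not depend on the two sections after it.
\item Appendix~\ref{app:finite} proves Theorem~\ref{thm:finite} on the
finiteness of the multiplier.
\item Appendix~\ref{app:exist} justifies the assumption that a minimizer
exists.
\end{itemize}

\appendix
\section{Proofs of the results in Sec.~\ref{sec:models}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Setting $c$ to zero outside $\X^+$ preserves $\phi$ and $\RS$ and cannot
increase $\rho$, so it preserves optimality. We therefore take $c$, and all
selective functions compared with it, to vanish outside $\X^+$.

Call $d$ an \emph{exchange} if $d=t\,(c'-c)$ for some $t>0$ and some selective
function $c'$ with $\phi(c')=\phi(c)$. Every exchange has $\E[d]=0$. The
functions $c'$ form a convex set, so sums and positive multiples of exchanges
are exchanges. If $\E[gd]\le0$, then $\rho(c')\le\rho(c)$, so $c'$ is feasible
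and $\RS(h,c')\ge\RS(h,c)$. The two risks have the same denominator. Thus every
exchange satisfies
\begin{equation}
\label{eq:opt}
  \E[gd]\le0\quad\Longrightarrow\quad\E[rd]\ge0.
\end{equation}

\paragraph{Step 1: the multiplier}
Define
\begin{equation}
\label{eq:mu}
  \mu=\sup\Bigl(\{0\}\cup
  \bigl\{-\E[rd]\bigm| d\text{ is an exchange with }\E[gd]=1\bigr\}\Bigr).
\end{equation}
We claim that
\begin{equation}
\label{eq:score}
  \E[s_\mu d]\ge0\qquad\text{for every exchange }d.
\end{equation}
After scaling, $\E[gd]$ equals $0$, $1$ or $-1$. In the first two cases the
claim is trivial for $\mu=\infty$, and for finite $\mu$ it follows
from~\eqref{eq:opt} and~\eqref{eq:mu}, respectively. Now let $\E[gd]=-1$.
By~\eqref{eq:opt}, $0\le\E[rd]$. For every exchange $d'$ with $\E[gd']=1$,
applying~\eqref{eq:opt} to $d+d'$ gives $-\E[rd']\le\E[rd]$. Hence
$\mu\le\E[rd]<\infty$, and $\E[s_\mu d]=\E[rd]-\mu\ge0$.

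\paragraph{Step 2: the threshold}
Let $\lambda=\inf\{z\ge0\mid\PP(s_\mu\le z)\ge\phi(c)\}$. This is finite if
$\phi(c)<1$. It is also finite if $\phi(c)=1$, because then all exchanges
vanish a.s., so $\mu=0$ and $s_\mu=r\le\ell_{\max}$ on $\X^+$. Since
$\PP(s_\mu<\lambda)\le\phi(c)\le\PP(s_\mu\le\lambda)$, there is
$\theta\in[0,1]$ for which
\[
  d=\ind{s_\mu<\lambda}+\theta\,\ind{s_\mu=\lambda}-c
\]
is an exchange. It equals $1-c\ge0$ where $s_\mu<\lambda$, and $-c\le0$ where
$s_\mu>\lambda$. By~\eqref{eq:score},
\[
  0\le\E[s_\mu d]=\E[(s_\mu-\lambda)\,d]
   =-\E\bigl[\,|s_\mu-\lambda|\,|d|\,\bigr].
\]
So $d=0$ a.s.\ on $\{s_\mu\ne\lambda\}$, which is~\eqref{eq:as}.

Finally, the function~\eqref{eq:form} with $\tau=c$ equals $c$ a.s.\ and
vanishes outside $\X^+$. It has the same $\phi$, $\rho$ and $\RS$ as $c$, so it
is optimal. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

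For (a) and (b), let $d=t\,(c'-c)$ be any exchange with $\E[gd]=1$.
By~\eqref{eq:mu}, it suffices to bound $-\E[rd]$.

\medskip\noindent
(a) The hypothesis gives $(s_{\mu'}-\lambda')\,d\ge0$ a.s. Taking expectations
yields $-\E[rd]\le\mu'$.

\medskip\noindent
(b) The slack $a+b\,\phi-\rho$ is an affine function of the selective function.
It equals $\delta$ at $\bar c$, and it is at least $-1/t$ at $c'$, because
$\rho(c')=\rho(c)+1/t$. Both functions meet the TPR constraint, so the mixture
$(\bar c+\delta t\,c')/(1+\delta t)$ is feasible. Its selective risk is
therefore at least $R^*=\RS(h,c)$. Using $\E[(r-R^*)\,c]=0$ and $\E[d]=0$, we
obtain
\[
  0\le\E[(r-R^*)(\bar c+\delta t\,c')]
   =\E[(r-R^*)\,\bar c]+\delta\,\E[rd]
   \le\ell_{\max}+\delta\,\E[rd].
\]

\medskip\noindent
(c) The functions $c'$ with $\phi(c')=\phi(c)$ form a polytope. Let
$c_1,\dots,c_k$ be its vertices and put $d_i=c_i-c$. Suppose that $\mu=\infty$.
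Then~\eqref{eq:score} gives $\E[gd_i]\ge0$ for all $i$, and~\eqref{eq:opt}
gives $\E[rd_i]\ge0$ whenever $\E[gd_i]=0$. Hence $\E[(r+Mg)\,d_i]\ge0$ for all
$i$ once $M\ge0$ is large enough. Every exchange is a nonnegative combination
of the $d_i$, so it satisfies the same inequality. Thus $\mu\le M$, a
contradiction. \qed

\subsection{Existence of an optimal solution}
\label{app:exist}

This standard argument is needed only to drop the existence assumption
of~\cite{FPP}. Let Problem~\ref{prob} be feasible with $\phi_{\min}>0$, and put
$m=p_I+p_O$. Every bounded sequence in a Hilbert space has a weakly convergent
subsequence, so some minimizing sequence of feasible functions converges weakly
in $L^2(m\,dx)$ to a function $c$. Testing against the indicators of $\{c<0\}$
and $\{c>1\}$ shows that both sets are null, so we may take $0\le c\le1$. The
quantities $\phi(c)$, $\rho(c)$ and $\E[rc]$ are the inner products of $c$ with
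the bounded functions $p_I/m$, $p_O/m$ and $r\,p_I/m$, the last being zero
outside $\X^+$. All three pass to the limit. Since $\phi(c)\ge\phi_{\min}>0$,
the function $c$ is feasible and optimal.

For $\phi_{\min}=0$ the assumption cannot be dropped. With the distributions of
Example~\ref{ex} and $\rho_{\max}=1/4$, the functions $\ind{x_2<1/n}$, $n\ge4$,
are feasible and their selective risks tend to zero, while every feasible
function has positive selective risk.

\end{document}
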